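# The Modified Levenberg-Marquardt Method at Nonisolated Solutions of Equations with Finitely Many Maximum Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damping allows Levenberg-Marquardt methods to converge fast even when solutions are not isolated. The modified method of Du and Gao for $n$ equations with maximum functions damps the $i$th variable by $\lambda_i$ times the $i$th residual. We ask on which systems this damping works at nonisolated solutions. Call the method stable if, uniformly near a solution, its inexact steps are of the order of the residual and reduce the residual quadratically. For pieces with Lipschitz gradients, we characterize stability at typical solutions, where the active sets are locally constant along the solution set. It turns out that the method needs nonsmoothness. If the parameters are fixed and the solution set has dimension $m$ with $1\le m<n/2$, then stability requires at least $2n-1$ active pieces, and this bound is attained for every such $m$ and $n$. In the same range, we determine which sets of equations can be the nonsmooth ones and, for $n$ large relative to $m$, in how many directions the system can be smooth. Under error bound, rank and support conditions, a sign rule for the parameters restores stability.

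## 1. Introduction

Complementarity problems and Karush-Kuhn-Tucker systems lead to equations of the form

$$H(x)=(f_1(x),\dots,f_n(x))^T=0,\qquad f_i(x)=\max_{j\in J_i}f_{ij}(x),\quad x\in R^n,\tag{1.1}$$

with finitely many smooth pieces $f_{ij}$. Let $J_i(x)=\{j\in J_i\mid f_{ij}(x)=f_i(x)\}$ be the active sets. Following [1], let $\partial_\star H(x)$ consist of the matrices whose $i$th row is $\nabla f_{ij}(x)^T$ for some $j\in J_i(x)$. Du and Gao [2] proposed computing steps from

$$\big(V^TV+\operatorname{diag}(\lambda_if_i(x))\big)d=-V^TH(x)+r,\qquad V\in\partial_\star H(x),\tag{1.2}$$

where the $\lambda_i$ are nonzero and $r$ is an error term. Their local analysis assumes that all matrices in $\partial_\star H(x^\star)$ are nonsingular, in which case no damping is needed. Globalized versions appear in [3].

With a scalar damping term, nonsingularity can be replaced by an error bound (see [4–6]). This has been extended to piecewise smooth equations with constraints [7, 8] and to a scalar multiple of a fixed singular matrix [9]. In all these works the damping is positive semidefinite. In (1.2) it can be indefinite, and its shape changes with the direction from which the solution set is approached.

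In this paper, we ask which systems (1.1) this damping can handle when the solution set has positive dimension $m$. At typical solutions, we give a necessary and sufficient condition for stability, which allows indefinite damping. For fixed parameters and $1\le m<n/2$, we deduce that at least $2n-1$ pieces are active and at least $m$ equations are nondifferentiable. Both numbers are best possible, and the obstruction is topological. To our knowledge, no result of this type has been published for a Levenberg-Marquardt method.

Section 2 collects the geometric and topological tools. Section 3 contains the stability criterion, the bounds and their sharpness, and two ways of varying the parameters that avoid the obstruction. Section 4 gives examples with explicit iterates.

## 2. Preliminaries

Throughout, the $f_{ij}$ have locally Lipschitz gradients, $S$ is the solution set of (1.1), and $x^\star\in S$ is not an interior point of $S$. Put $J(x)=J_1(x)\times\dots\times J_n(x)$, and let $V_j(x)$ be the matrix of gradients given by a selection $j$. Near $x^\star$ we have $J(x)\subset J(x^\star)$. Define

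$$K=\bigcap_{j\in J(x^\star)}\ker V_j(x^\star),\qquad m=\dim K,\qquad \phi_i(h)=\max_{j\in J_i(x^\star)}\nabla f_{ij}(x^\star)^Th.\tag{2.1}$$

Then $\phi=(\phi_1,\dots,\phi_n)^T$ satisfies $H(x^\star+th)=t\phi(h)+O(t^2)$ as $t\downarrow0$, and $\phi(h+v)=\phi(h)$ for $v\in K$. Let $Z$ be an $n\times m$ matrix whose columns are an orthonormal basis of $K$. Its rows are denoted by $z_i^T$.

**Definition 2.1.** The solution $x^\star$ is *typical* if $J(x)=J(x^\star)$ for all $x\in S$ near $x^\star$.

Isolated solutions are typical, and so are all solutions of a system with one piece per equation. The points with this property are open and dense in $S$, since in any relatively open subset of $S$ a minimizer of $\sum_i|J_i(x)|$ has it.

Let $\mathcal J$ be the set of selections that belong to $J(x)$ for points $x\notin S$ arbitrarily close to $x^\star$. Then $J(x)\subset\mathcal J$ for all $x\notin S$ near $x^\star$. We use two conditions.

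**(A1)** There is $c>0$ such that $\operatorname{dist}(x,S)\le c\|H(x)\|$ near $x^\star$.

**(A2)** $\ker V_j(x^\star)=K$ for every $j\in\mathcal J$.

For $x\notin S$, let $\bar x$ be a nearest point of $S$ and put $\delta=\|x-\bar x\|$. The manifold assertion below is due to Behling and Iusem [10] for smooth systems.

**Lemma 2.2.** *Let $x^\star$ be typical and let (A1) hold. Near $x^\star$, the set $S$ is a $C^1$ manifold of dimension $m$, with tangent space $K$ at $x^\star$. As $x\to x^\star$ outside $S$,*

$$H(x)=\delta\,\phi(h)+o(\delta),\qquad h=(x-\bar x)/\delta,\qquad \operatorname{dist}(h,K^\perp)\to0.\tag{2.2}$$

*Proof.* Let $G$ be the vector of all pieces active at $x^\star$. Near $x^\star$ it vanishes on $S$ and satisfies $\|H\|\le\|G\|$. Also $\ker G'(x^\star)=K$. Choose $n-m$ components of $G$ with independent gradients at $x^\star$. Their zero set is locally a manifold $M\supset S$ with tangent space $K$ at $x^\star$.

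Suppose that points $x\in M\setminus S$ tend to $x^\star$. Since $x,\bar x\in M$, the distance from $x-\bar x$ to $K$ is $o(\delta)$. Hence $G(x)=G(x)-G(\bar x)=o(\delta)$, which contradicts (A1). So $S=M$ locally.

Finally, each active piece satisfies $f_{ij}(x)=\delta\nabla f_{ij}(x^\star)^Th+o(\delta)$, and $h$ is normal to $S$ at $\bar x$. This gives (2.2). □

**Lemma 2.3.** *Let $\bar V$ have rank $n-m$, with nonzero singular values in a fixed compact subset of $(0,\infty)$. Let the columns of $\bar Z$ be an orthonormal basis of $\ker\bar V$. Suppose that $V-\bar V=O(\delta)$ and that $D=O(\delta)$ is symmetric. Write $W=V^TV+D$ in blocks with respect to $(\ker\bar V)^\perp\oplus\ker\bar V$. For small $\delta$, the block $W_{11}$ is uniformly positive definite, $W_{12}=O(\delta)$, and*

$$\Sigma:=W_{22}-W_{21}W_{11}^{-1}W_{12}=\bar Z^TD\bar Z+O(\delta^2).\tag{2.3}$$

*The matrices $W$ and $\Sigma$ have the same nullity and the same number of negative eigenvalues. If they are nonsingular, then $\|W^{-1}\|\ge\|\Sigma^{-1}\|$.*

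*Proof.* The estimates follow from $V\bar Z=O(\delta)$. Moreover, $W$ is congruent to $\operatorname{diag}(W_{11},\Sigma)$, and $\Sigma^{-1}$ is a diagonal block of $W^{-1}$. □

The next lemma uses the cohomological argument that Hopf [11] applied to nonsingular bilinear maps.

**Lemma 2.4.** *Let $Q$ map the unit sphere of $R^N$ continuously to nonsingular symmetric $m\times m$ matrices with exactly $p$ positive eigenvalues, where $N\ge p+2$. Let $E\subset R^N$ and $F\subset R^m$ be subspaces of dimension $p+1$. Then there are unit vectors $h\in E$ and $w\in F$ such that*

$$w^TQ(h)w<0,\qquad w^TQ(-h)w<0.\tag{2.4}$$

*Proof.* The case $p=0$ is clear, so let $p\ge1$. The positive spectral subspaces of $Q(h)$ form a vector bundle of rank $p$. Since $E\ne R^N$, the unit sphere of $E$ bounds a hemisphere inside the unit sphere of $R^N$, and the bundle is trivial over this hemisphere. Hence these subspaces are the ranges of $m\times p$ matrices $B(h)$ that depend continuously on the unit vector $h\in E$.

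On the product of the unit spheres of $E$ and $F$, consider

$$(B(h)+B(-h))^Tw,\qquad (B(h)-B(-h))^Tw.$$

The first map is even in $h$ and odd in $w$, and the second is odd in both. Together they define a section of $\gamma_2^{\oplus p}\oplus(\gamma_1\otimes\gamma_2)^{\oplus p}$ over $RP^p\times RP^p$, where $\gamma_1,\gamma_2$ are the tautological line bundles. In the cohomology ring $\mathbb Z_2[\alpha,\beta]/(\alpha^{p+1},\beta^{p+1})$, the top Stiefel-Whitney class of this bundle is

$$\beta^p(\alpha+\beta)^p=\alpha^p\beta^p\ne0.$$

The section therefore has a zero [12, Section 4]. There $B(h)^Tw=B(-h)^Tw=0$, so $w$ lies in the negative spectral subspaces of both $Q(h)$ and $Q(-h)$. □

For $N=2^{4a+b}N'$ with $N'$ odd and $0\le b\le3$, the Radon-Hurwitz number is $\rho(N)=8a+2^b\le N$. Put $\rho(m/2)=0$ for odd $m$.

**Proposition 2.5** (Adams, Lax and Phillips [13]). *The largest dimension of a linear space of real symmetric $m\times m$ matrices whose nonzero members are all nonsingular is $\rho(m/2)+1$.*

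## 3. The modified method and its stability

A *damping rule* is a positively homogeneous Lipschitz map $D$ from $R^n$ to the symmetric $n\times n$ matrices. The method of [2] with fixed nonzero parameters uses

$$D_\lambda(y)=\operatorname{diag}(\lambda_iy_i).$$

The classical rule $D(y)=\|y\|I$ is another example.

**Method**

*Step 1.* Choose $x_0\in R^n$ and $a>0$, and set $k=0$.

*Step 2.* If $H(x_k)=0$, stop. Otherwise, with $x=x_k$, choose $V\in\partial_\star H(x)$ and find $d$ such that

$$Wd=-V^TH(x)+r,\qquad W=V^TV+D(H(x)),\qquad \|r\|\le a\|H(x)\|^2.\tag{3.1}$$

*Step 3.* Put $x_{k+1}=x_k+d$, increase $k$ by one, and return to Step 2.

The tolerance in (3.1) is the one that preserves quadratic convergence for the classical rule [6].

**Definition 3.1.** The method is *stable* at $x^\star$ if there are $a,C>0$ with the following property. For all $x\notin S$ near $x^\star$ and all admissible $V$ and $r$, equation (3.1) is solvable, and every solution satisfies

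$$\|d\|\le C\|H(x)\|,\qquad \|H(x+d)\|\le C\|H(x)\|^2.\tag{3.2}$$

These are the usual estimates of local convergence theory. If they hold and $x_0$ is close to $x^\star$, then $\|H(x_k)\|$ is at least halved at each step. The iterates thus stay near $x^\star$ and converge to a solution $x_\infty$, with

$$\|x_k-x_\infty\|\le2C\|H(x_k)\|.\tag{3.3}$$

By (3.2) and the Lipschitz continuity of $H$, the convergence is Q-quadratic.

**Lemma 3.2.** *Let $x^\star$ be typical, let (A1) and (A2) hold, and fix $a,b>0$. Let $x\notin S$ be sufficiently close to $x^\star$, and let the columns of $\bar Z$ be an orthonormal basis of the tangent space of $S$ at $\bar x$. Use in (3.1) any symmetric damping matrix $D$ with $\|D\|\le b\delta$. Suppose that all singular values of $\bar Z^TD\bar Z$ are at least $\eta\delta$, where $\delta^{1/2}\le\eta\le1$. Then $W$ is nonsingular and, uniformly,*

$$d=O(\delta/\eta),\qquad H(x+d)=O(\delta^2/\eta^2).\tag{3.4}$$

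*Proof.* Let $V=V_j(x)$ and $\bar V=V_j(\bar x)$. The pieces active at $x^\star$ vanish on $S$, so $\bar V\bar Z=0$. By (A2) and continuity, $\bar V$ has rank $n-m$. Thus Lemma 2.3 applies and gives $\|\Sigma^{-1}\|\le2/(\eta\delta)$.

Put $e=x+d-\bar x$. Then

$$g:=We=V^T\big(V(x-\bar x)-H(x)\big)+D(x-\bar x)+r=O(\delta^2).$$

Block elimination gives

$$e_2=\Sigma^{-1}(g_2-W_{21}W_{11}^{-1}g_1)=O(\delta/\eta),\qquad e_1=W_{11}^{-1}(g_1-W_{12}e_2)=O(\delta^2/\eta).$$

Each piece active at $x^\star$ vanishes at $\bar x$, and its gradient there is normal to $S$. Its value at $\bar x+e$ is therefore $O(\|e_1\|+\|e\|^2)$, which proves (3.4). □

We can now state the criterion. Put $Q(h)=Z^TD(\phi(h))Z$, and consider the following condition, which is void for $m=0$.

**(A3)** $Q(h)$ is nonsingular for every $h\notin K$.

**Theorem 3.3.** *For any damping rule, the method is stable at a typical solution $x^\star$ if and only if (A1), (A2) and (A3) hold. In this case (3.2) holds for every $a>0$, and $S$ is locally a manifold of dimension $m$.*

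*Proof.* Suppose that the three conditions hold, and choose $\bar Z\to Z$ as $x\to x^\star$. By (2.2), the distance from $\delta^{-1}\bar Z^TD(H(x))\bar Z$ to the set $\{Q(h)\mid h\in K^\perp,\ \|h\|=1\}$ tends to zero. This is a compact set of nonsingular matrices. So Lemma 3.2 applies with constant $\eta$, and (A1) turns (3.4) into (3.2).

Conversely, suppose that the method is stable. Then (3.3) with $k=0$ gives (A1). The matrix $W$ is nonsingular, since otherwise the solution set of (3.1) would be empty or unbounded. Comparing the step for an arbitrary admissible $r$ with the step for $r=0$, we get

$$\|W^{-1}\|\le\frac{2C}{a\|H(x)\|}.\tag{3.5}$$

To prove (A2), let $j\in\mathcal J$ and let $w\in\ker V_j(x^\star)$ be a unit vector. Let $x\to x^\star$ outside $S$ with $j\in J(x)$, and take $V=V_j(x)$. Then $Ww\to0$. Put $\tau=a\|H(x)\|^2/\|Ww\|$, so that $\|H(x)\|^2=o(\tau)$.

If $d$ is the exact step, then $d+\tau w$ is also admissible. By (3.2) and (A1), both $x+d$ and $x+d+\tau w$ tend to $x^\star$ and lie within $o(\tau)$ of $S$. With $G$ as in the proof of Lemma 2.2, it follows that

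$$\tau G'(x^\star)w=G(x+d+\tau w)-G(x+d)+o(\tau)=o(\tau).$$

Hence $w\in K$.

To prove (A3), suppose that $Q(h)$ is singular for a unit vector $h\in K^\perp$, and let $x=x^\star+th$. By Lemma 2.2, $\operatorname{dist}(x,S)=t+o(t)$. Lemma 2.3, applied with $\bar V=V_j(x^\star)$ and $t$ in place of $\delta$, gives $\Sigma=tQ(h)+O(t^2)$. Thus (A1), (A2) and the singularity of $Q(h)$ imply, for small $t>0$,

$$\|H(x)\|\ge t/(2c),\qquad W\text{ has an eigenvalue of size }O(t^2).\tag{3.6}$$

This contradicts (3.5). □

When (A3) fails, more than the rate is lost, and solving (3.1) exactly does not provide a guarantee either.

**Theorem 3.4.** *Let $D=D_\lambda$ and let $x^\star$ be typical. Suppose that (A1) and (A2) hold and (A3) fails.*

(I) *For every $a>0$ there is $\epsilon>0$ such that, at points $x\notin S$ arbitrarily close to $x^\star$, either the exact step does not exist or some admissible step has length at least $\epsilon$.*

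(II) *There is a system with the same solution set, the same active sets and the same gradients at $x^\star$, also satisfying (A1) and (A2), for which $W$ is singular at points outside $S$ arbitrarily close to $x^\star$.*

*Proof.* Let $x=x^\star+th$ be as in (3.6), and let $w$ be a unit eigenvector for the small eigenvalue. If an exact step $d$ exists, then $d\pm\epsilon w$ are admissible for a small $\epsilon$ independent of $t$. One of them has length at least $\epsilon$. This proves (I).

For (II), put $t_l=4^{-l}$ and $y_l=x^\star+t_lh$. Let $\tau_l=O(t_l^2)$ be the small eigenvalue at $y_l$ for some choice of $V$. Take a smooth function $\chi$ that is supported in the unit ball and equals one near zero, and set

$$\psi(x)=\sum_{l\ge l_0}\tau_l\,\chi\big(4(x-y_l)/t_l\big),\qquad \tilde f_{ij}=f_{ij}-\psi/\lambda_i.$$

The terms of $\psi$ have disjoint supports and uniformly bounded second derivatives. So $\nabla\psi$ is Lipschitz and $\nabla\psi(x^\star)=0$. For large $l_0$, we have $\|H\|\ge t_l/(2c)$ on the $l$th support, while $\psi=O(t_l^2)$ there. Hence $S$, the active sets, (A1) and (A2) are preserved. At $y_l$ the new matrix is $W-\tau_lI$, which is singular. □

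We turn to the main result. For $D=D_\lambda$,

$$Q(h)=\sum_{i=1}^n\lambda_i\phi_i(h)z_iz_i^T.\tag{3.7}$$

Let $L_i\supset K$ be the subspace on which the forms $\nabla f_{ij}(x^\star)^Th$, $j\in J_i(x^\star)$, all agree, and let $\kappa_i$ be its codimension. Then $\kappa_i\le|J_i(x^\star)|-1$, and $f_i$ is differentiable at $x^\star$ exactly when $\kappa_i=0$. Moreover,

$$\phi_i(h)+\phi_i(-h)\ge0,\quad\text{with equality for }h\in L_i.\tag{3.8}$$

Let $I=\{i\mid\kappa_i>0\}$ be the set of nonsmooth equations. Let $q_+$ and $q_-$ count the indices $i\in I$ with $\lambda_i>0$ and $\lambda_i<0$, respectively. Finally, put $L=\bigcap_iL_i$ and $u=\dim L-m$. Thus $u$ is the number of independent normal directions along which $H$ is differentiable at $x^\star$.

**Theorem 3.5.** *Let $D=D_\lambda$, and let the method be stable at a typical solution $x^\star$ with $1\le m<n/2$. Then $W$ has the same number $\nu\le m$ of negative eigenvalues at all points $x\notin S$ near $x^\star$, and the following hold.*

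(I) $\sum_{i=1}^n|J_i(x^\star)|\ge2n-1$.

(II) $q_-\ge\nu$ *and* $q_+\ge m-\nu$. *In particular, at least $m$ equations are nonsmooth.*

(III) *Either $u=0$, or $\nu=m/2$ and $u\le\rho(m/2)$.*

*Proof.* Put $N=n-m\ge m+1$. The unit sphere of $K^\perp$ is connected. By (A3), $Q(h)$ therefore has a constant number $\nu$ of negative eigenvalues, and $p=m-\nu$ positive ones. By (2.2) and Lemma 2.3, $W$ also has $\nu$ negative eigenvalues.

Suppose that $\nu\ge1$, so that $N\ge p+2$. Let $I_-=\{i\in I\mid\lambda_i<0\}$, and let $T\subset I_-$ have at most $\nu-1$ elements. Define

$$E=K^\perp\cap\bigcap_{i\in I_-\setminus T}L_i,\qquad F=\{w\in R^m\mid z_i^Tw=0\text{ for }i\in T\}.$$

Then $\dim F\ge p+1$. For $h\in E$ and $w\in F$, (3.7) and (3.8) give

$$w^T\big(Q(h)+Q(-h)\big)w=\sum_{i=1}^n\lambda_i\big(\phi_i(h)+\phi_i(-h)\big)(z_i^Tw)^2\ge0,$$

because every term with $\lambda_i<0$ vanishes. Lemma 2.4 now forces $\dim E\le p$. Consequently,

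$$\sum_{i\in I_-\setminus T}\kappa_i\ge N-p>0.$$

In particular, $T=I_-$ is impossible, so $q_-\ge\nu$. Choosing $|T|=\nu-1$, we obtain

$$\sum_{\lambda_i<0}\kappa_i\ge N-p+\nu-1\qquad\text{if }\nu\ge1.\tag{3.9}$$

The same argument applied to $-Q$ gives $q_+\ge p$ and

$$\sum_{\lambda_i>0}\kappa_i\ge N-\nu+p-1\qquad\text{if }p\ge1.\tag{3.10}$$

This proves (II).

If $\nu=0$ or $p=0$, one of (3.9) and (3.10) gives $\sum_i\kappa_i\ge N+m-1=n-1$. Otherwise their sum gives $\sum_i\kappa_i\ge2N-2\ge n-1$. Since $|J_i(x^\star)|\ge\kappa_i+1$, (I) follows.

For (III), note that $Q$ is linear on $L$. If $u\ge1$, some $h\in L\setminus K$ satisfies $Q(-h)=-Q(h)$, so $\nu=m/2$. By (II), there is a vector $b\notin L$. For $h\in L\cap K^\perp$ and $t\ge0$, we have

$$Q(h)+tQ(b)=Q(h+tb).$$

This matrix is nonsingular unless $(h,t)=0$. Replacing $(h,t)$ by $(-h,-t)$ extends the conclusion to $t<0$. We have found a space of dimension $u+1$ of the kind in Proposition 2.5, so $u\le\rho(m/2)$. □

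The next theorem shows that these restrictions are sharp.

**Theorem 3.6.** *Let $1\le m<n/2$.*

(I) *There is a system with exactly $2n-1$ linear pieces and an $m$-dimensional solution space, for which the method with $\lambda=(1,\dots,1)$ is stable at the typical solution $0$.*

(II) *Let nonzero parameters $\lambda_i$, a set $I\subset\{1,\dots,n\}$ and integers $0\le\nu\le m$, $u\ge0$ satisfy conditions (II) and (III) of Theorem 3.5. If $n\ge m(u+1)$, there is a system with linear pieces and exactly these data $m,I,\nu,u$, for which the method is stable at the typical solution $0$.*

*Proof.* In both constructions we choose vectors $z_1,\dots,z_n$ spanning $R^m$, and let $K$ be the range of the matrix with rows $z_i^T$. Its columns need not be orthonormal, since a change of basis replaces $Q$ by a congruent matrix.

All pieces will be linear forms vanishing on $K$, so that $H=\phi$. If (3.7) is nonsingular for $h\notin K$, then $S=K$, the origin is typical, and (A1) follows from homogeneity. By Theorem 3.3, it then remains only to check (A2). Put $N=n-m$.

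(I) Choose the $z_i$ so that any $m$ of them are independent. Choose forms $\ell_1,\dots,\ell_{n-1}$ vanishing on $K$ so that any $N$ of them are independent. Put

$$f_i=\max\{\ell_i,-\ell_i\}\quad(i<n),\qquad f_n=0.$$

Every selection has kernel $K$. For $h\notin K$, at most $N-1$ of the numbers $\ell_i(h)$ vanish, so at least $m$ do not. Hence $Q(h)$ is positive definite.

(II) Choose symmetric $m\times m$ matrices $A_0,\dots,A_u$ such that every nontrivial linear combination is nonsingular and $A_0$ has $\nu$ negative eigenvalues. This is clear for $u=0$. For $u\ge1$, use Proposition 2.5. In that case $A_0$ can be joined to $-A_0$ through nonsingular matrices, so it has $m/2=\nu$ negative eigenvalues.

Choose $I_0\subset I$ with $\nu$ negative and $m-\nu$ positive parameters. By the spectral theorem, there is a basis $(z_i)_{i\in I_0}$ of $R^m$ with

$$A_0=\sum_{i\in I_0}\lambda_iz_iz_i^T.$$

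The spectral decompositions of $A_1,\dots,A_u$ have $um\le N$ terms in total. Assign them to distinct indices outside $I_0$, and put $z_i=0$ for the unused indices. This gives vectors $z_i$ and linear forms $\ell_i$ such that

$$\sum_{l=1}^u\alpha_lA_l=\sum_{i\notin I_0}\lambda_i\ell_i(\alpha)z_iz_i^T,\qquad\alpha\in R^u.$$

Choose a linear surjection $x\mapsto(\alpha,\beta)\in R^u\times R^{N-u}$ with kernel $K$. Here $N-u\ge1$, because $u\le m/2$. Approximate the $N$ forms $\ell_i$, $i\notin I_0$, by linearly independent forms $\tilde\ell_i(\alpha,\beta)$, and define

$$f_i=\begin{cases}\|\beta\|_\infty,&i\in I_0,\\ \tilde\ell_i(\alpha,\beta)+\epsilon\|\beta\|_\infty,&i\in I\setminus I_0,\\ \tilde\ell_i(\alpha,\beta),&i\notin I.\end{cases}$$

The norm $\|\beta\|_\infty$ is the maximum of the forms $\pm\beta_l$, so this is a system (1.1).

For small $\epsilon>0$, the rows outside $I_0$ of every selection are independent, which gives (A2). On the unit sphere, $Q$ is as close as we wish to $\|\beta\|_\infty A_0+\sum_l\alpha_lA_l$. Hence it is nonsingular and has $\nu$ negative eigenvalues. The set of nonsmooth equations is $I$, and $L=\{\beta=0\}$ has dimension $m+u$. □

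The condition $n\ge m(u+1)$ is automatic for $u\le1$. Thus, for $1\le m<n/2$, the possible data $(I,\nu,u)$ are completely determined when the parameters have one sign, when $4\nmid m$, or when $n\ge m(\rho(m/2)+1)$. We do not settle the remaining cases. The hypothesis $m<n/2$ in Theorem 3.5 cannot be weakened to $m\le n/2$, as Example 4.1 shows.

**Corollary 3.7.** *Write $x=(\xi_1,\dots,\xi_n)^T$, and consider the complementarity system $f_i=\max\{-\xi_i,-g_i(x)\}$. If the method with fixed parameters is stable at a typical solution with $m\ge1$, then $n-m\le\rho(m/2)+1$. In particular, for $n\ge3$ it is not stable at any typical point of a curve of solutions.*

*Proof.* If $-\xi_i$ is active, then $z_i=0$ by (2.1). Otherwise $\phi_i$ is linear. So (3.7) is linear in $h$, and Proposition 2.5 applies to $Q(K^\perp)$. □

The parameters in [2] may depend on the iteration, and this freedom removes the obstruction. Consider the following condition.

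**(A4)** For $h\notin K$ and $0\ne v\in K$, there is an index $i$ with $\phi_i(h)v_i\ne0$.

Under (A1) and (A2), it holds whenever all minors of order $n-m$ of the matrices $V_j(x^\star)$, $j\in\mathcal J$, are nonzero, which is a generic property of matrices of this rank. Indeed, $\phi(h)=V_j(x^\star)h$ for some $j\in\mathcal J$. So $\phi(h)$ has at least $m+1$ nonzero entries, while $v$ has at least $n-m+1$.

**Theorem 3.8.** *Let $x^\star$ be typical.*

(I) *If the sign of each parameter follows the sign of its residual, that is, $D(y)=\operatorname{diag}(|\lambda_iy_i|)$, then the method is stable if and only if (A1), (A2) and (A4) hold.*

(II) *Suppose that (A1), (A2) and (A4) hold. At each iteration, after choosing $V$, draw $\lambda$ independently from a fixed bounded density with bounded support, and take the exact step (1.2). For each $\theta\in(0,1/2)$ there is $C$ such that, for $x_0$ near $x^\star$, the following holds with probability at least $1-C\|H(x_0)\|^\theta$: the iterates exist, converge to a solution, and satisfy $\|H(x_{k+1})\|\le C\|H(x_k)\|^{2-2\theta}$.*

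*Proof.* In (I), $Q(h)$ is positive semidefinite, and (A3) is exactly (A4). Apply Theorem 3.3.

For (II), we use Wegner's argument for random diagonal matrices [14]. Put $y=H(x)/\delta$. By (2.2), (A4) and compactness, the eigenvalues of $\bar Z^T\operatorname{diag}(|y_i|)\bar Z$ are at least some $c_0>0$ for $x$ near $x^\star$.

Choose $s\in\{-1,1\}^n$ with $s_iy_i=|y_i|$. Replacing $\lambda$ by $\lambda+ts$ with $t>0$ raises every ordered eigenvalue of $\bar Z^TD_\lambda(y)\bar Z$ by at least $c_0t$. On each line parallel to $s$, the values of $t$ for which some eigenvalue lies in $[-\eta,\eta]$ thus have measure at most $2m\eta/c_0$. By Fubini's theorem, this event has probability $O(\eta)$.

Take $\eta=\delta^\theta$. Outside this event, Lemma 3.2 gives $d=O(\delta^{1-\theta})$ and $H(x+d)=O(\delta^{2-2\theta})$. By (A1), the distance to $S$ is then at least halved. As long as no step fails, the iterates stay near $x^\star$, and their step lengths are summable. The total probability of failure is

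$$O\Big(\sum_k(2^{-k}\operatorname{dist}(x_0,S))^\theta\Big)=O(\|H(x_0)\|^\theta).\qquad\square$$

## 4. Numerical test

In both examples, all $\lambda_i$ equal one and the steps are exact. The reported values come from the explicit formulas below.

**Example 4.1.** Let $s=\xi_1-\xi_2$ and $H=(s,-s)^T$. Conditions (A1) and (A2) hold, but $Q\equiv0$. We have

$$W=\begin{pmatrix}2+s&-2\\-2&2-s\end{pmatrix},\qquad \det W=-s^2,\qquad V^TH=(2s,-2s)^T.$$

Hence $d=(-2,-2)^T$ whenever $s\ne0$. From every starting point that is not a solution, the iterates go to infinity and the residual never changes. In particular, [2, Theorem 3.2] must be read with the nonsingularity hypothesis of [2, Theorem 3.1].

For $H=(s,s)^T$, on the other hand, (A3) holds. This system has $m=n/2$ and is stable with only two pieces.

**Example 4.2.** Let $n=3$, $s_1=\xi_1-\xi_2$ and $s_2=\xi_2-\xi_3$. Compare

$$H_5=(|s_1|,|s_2|,0)^T,\qquad H_4=(|s_1|,s_2,0)^T.$$

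Both have the solution line $\xi_1=\xi_2=\xi_3$. The system $H_5$ has $2n-1=5$ pieces, and the method is stable for it. The system $H_4$ has four pieces, so Theorem 3.5 excludes stability.

In both cases $\det W=\Delta:=f_1+f_2+f_1f_2$, and for $\Delta\ne0$,

$$d=\Big(-\frac{f_2s_1}{\Delta},\ \frac{f_1s_1}{\Delta},\ \frac{f_1s_1}{\Delta}+s_2\Big)^T.\tag{4.1}$$

For $H_4$, the step equation has no solution on the surface $s_2=-|s_1|/(1+|s_1|)$, $s_1\ne0$. This surface comes arbitrarily close to every solution.

From $x_0=(2t,t,2t)^T$ with $t>0$, both iterations stop after two steps at a point $\omega(1,1,1)^T$. By (4.1), $\omega=2t-t/(2+t)$ for $H_5$ and $\omega=2t-1$ for $H_4$. The sign rule applied to $H_4$ reproduces the iterates for $H_5$. Table 1 shows that, without this rule, the iterates for $H_4$ leave a fixed neighborhood of the origin as $t\downarrow0$.

**Table 1:** The value of $\omega$ in Example 4.2.

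| $t$ | $H_5$ | $H_4$ | $H_4$ with the sign rule |
|---|---|---|---|
| $0.1$ | $0.15238$ | $-0.800$ | $0.15238$ |
| $0.01$ | $0.01502$ | $-0.980$ | $0.01502$ |
| $0.001$ | $0.00150$ | $-0.998$ | $0.00150$ |
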